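# The Exchange Rate Between Structure and Value in Nonmonotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that maximizes a non-negative submodular function $f$ is handed a set $S$ which may have little value, but which resembles an optimal solution $OPT$. How much is this resemblance worth? Feldman, Naor and Schwartz raised the question and measured resemblance by $V(S)=f(S\cap OPT)+f(S\cup OPT)$. We determine exactly the best value that can be guaranteed in terms of $V(S)$ and $f(S)$.

We also show that the $1/2$ barrier for the problem can be broken precisely when $v=|V(S)/f(OPT)-1|$ is bounded away from zero. Using a new linear time algorithm, the *Structural Double Greedy*, we obtain the ratio $(1+v^2)/2$. This needs non-negativity only at the empty and the full set, and under that assumption it is optimal for every $v$. For functions that are non-negative everywhere it is within $0.006$ of optimal, and we find the exact ratio for $v\ge 0.44$.

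As an application, a prediction of $OPT$ that errs on each element with probability at most $q\le 1/2$ yields the ratio $q^2+(1-q)^2$, however the errors are correlated.

## 1 Introduction

In the Nonmonotone Submodular Maximization problem (NSM) we have value oracle access to a non-negative submodular function $f:2^{\mathcal E}\to\mathbb R$, and we seek a set of maximum value. The double greedy algorithm of Buchbinder et al. [4] is a $1/2$-approximation for NSM. Feige et al. [6] proved that any larger constant requires exponentially many queries. Hence, an efficient algorithm that does better must know something more about its instance.

A natural form of such knowledge is a *guide*: a set $S$ believed to be close to $OPT$. Feldman, Naor and Schwartz [7] observed that closeness and value are different resources, and asked whether the first can be converted into the second. They defined the *structural similarity* of $S$ as
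$$V(S)=f(S\cap OPT)+f(S\cup OPT).$$
When $V=V(S)$ and $s=f(S)$ satisfy $V\ge 2s$, their structural continuous greedy algorithm produces, up to a lower order term, the value $\frac V4\left[2-\ln(3-4s/V)\right]$. They used this to get a $0.42$-approximation for NSM.

The ratio $0.42$ was soon superseded by [4], but two questions remained. What is the best possible conversion? And how much similarity does it take to beat $1/2$?

We show that the answer to the first question is
$$\Gamma(V,s)=\max_{0\le\alpha\le1}\left[(1-\alpha^2)^2s+2\alpha(1-\alpha)(V-2s)\right].$$
This value is attainable with linearly many queries, and exceeding it takes exponentially many. For $s=0$ it equals $V/2$, where the bound of [7] is about $0.225V$.

For the second question, let $v=|V(S)/f(OPT)-1|$. A guide with $v=0$ can be useless. We show that every guide yields the approximation ratio
$$\frac{1+v^2}{2}.$$
Thus every fixed $v>0$ breaks the barrier, even though the value of the guide may be as small as $v\cdot f(OPT)$. In comparison, the worst case guarantee of [7] passes $1/2$ only when $V(S)$ exceeds about $1.42f(OPT)$.

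### 1.1 The Structural Double Greedy Algorithm

One can view double greedy as merging the sets $\varnothing\subseteq OPT\subseteq\mathcal E$. Every iteration makes them agree on one more element, without decreasing the expectation of a weighted average of their values. The algorithm cannot see the middle set, but the marginals of that set lie between those of the two outer sets.

Our algorithm merges the longer chain
$$\varnothing\subseteq S\cap OPT\subseteq OPT\subseteq S\cup OPT\subseteq\mathcal E,$$
in which three sets are invisible. To control them it carries along a copy of $S$. This copy has no weight in the average. It is there because its marginals separate those of $S\cap OPT$ from those of $S\cup OPT$.

Each iteration is a small zero-sum game against an adversary who chooses the invisible marginals. By the minimax theorem, the algorithm has a safe move if a certain covariance is never positive. The separating marginal reduces this condition to three explicit cases.

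This algorithm handles $v\le\sqrt2-1$. Stronger guides are handled by a two-phase algorithm that first removes elements from $S$ and then adds elements from outside $S$. Its first phase optimizes a surrogate function that anticipates the second. The two-phase algorithm also attains $\Gamma$.

### 1.2 Optimality, and an Application to Predictions

Like the guarantee of double greedy, the ratio $(1+v^2)/2$ uses non-negativity only through $f(\varnothing),f(\mathcal E)\ge0$. For such functions we prove that it is optimal for every $v$.

For functions that are non-negative everywhere, we prove that the optimal ratio is $\frac12+\frac{v^2}{2}+O(v^3)$ as $v\to0$, and that it is exactly $\Gamma(1+v,v)$ for $v\ge0.44$. For $0<v<0.44$ we determine it only up to an additive $0.006$.

Our bounds hold for every individual guide and are linear in $V(S)$ for each fixed run. Hence, they can be averaged over an arbitrary distribution of guides. If a random set misclassifies each element with probability at most $q=\frac12-\varepsilon$, we obtain the ratio $q^2+(1-q)^2=\frac12+2\varepsilon^2$ with no independence assumption. As $q\to0$, the loss of $2q$ is optimal up to a factor $1+o(1)$. We do not settle the right dependence on $\varepsilon$ as $\varepsilon\to0$.

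### 1.3 Related Work

Our potential function argument descends from [4]. Treating a double greedy step as a zero-sum game is an idea of Niazadeh et al. [11]. The unbalanced guarantee for double greedy (Corollary 1) goes back to Qi [12], and was used by Buchbinder and Feldman [3]. It is the special case of Theorem 1 in which the guide plays no role. Running an unconstrained algorithm inside $S$ in order to collect $f(S\cap OPT)$ is a standard step in constrained maximization [9, 3].

Li et al. [10] beat $1/2$ under a different hypothesis, namely that a uniformly random set is a poor solution. Our lower bounds use the hidden partition method of [6] and the symmetry gap technique of Vondrák [13].

Noisy predictions of an optimal solution were studied for Max Cut and constraint satisfaction by Cohen-Addad et al. [5] and Ghoshal et al. [8], and for exact algorithms by Belova et al. [2]. These works assume that the errors are at least pairwise independent. Antoniadis et al. [1] allow adversarial errors, for linear objectives.

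**Organization.** Section 2 fixes notation. Section 3 analyzes the structural double greedy. Section 4 analyzes the two-phase algorithm and derives the main guarantees, and Section 5 treats predictions. The lower bounds are proved in Appendices A and B.

## 2 Preliminaries

Throughout, $f$ is submodular, i.e., $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal E$. We write $n=|\mathcal E|$, $\bar S=\mathcal E\setminus S$ and $\partial_ef(T)=f(T\cup\{e\})-f(T\setminus\{e\})$. The marginal $\partial_ef(T)$ is nonincreasing in $T$.

We call $f$ *weakly non-negative* if $f(\varnothing)\ge0$ and $f(\mathcal E)\ge0$. The set $OPT$ is an arbitrary maximizer of $f$, and we assume $f(OPT)>0$. By submodularity and optimality, $f$ is nondecreasing on subsets of $OPT$ and nonincreasing on supersets of $OPT$. Hence $0\le V(S)\le 2f(OPT)$ for weakly non-negative $f$, and so $v\in[0,1]$. We let $r(v)=\Gamma(1+v,v)$.

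**Observation 1.** *If $f$ is weakly non-negative, then*
$$f(S)\ge V(S)-f(OPT),\qquad f(\bar S)\ge -f(S),\qquad V(S)+V(\bar S)\ge 2f(OPT).$$

*Proof.* For the first two inequalities, apply submodularity to $(S,OPT)$ and to $(S,\bar S)$. For the third, apply it to $(S\cap OPT,\bar S\cap OPT)$ and to $(S\cup OPT,\bar S\cup OPT)$, and add. ∎

## 3 The Structural Double Greedy Algorithm

The algorithm has two parameters $\alpha,\beta\ge0$, which determine five weights:
$$w_1=\alpha^2,\quad w_2=(1-\beta)^2-\alpha^2,\quad w_3=1-(1-\alpha)^2-(1-\beta)^2,\quad w_4=(1-\alpha)^2-\beta^2,\quad w_5=\beta^2 .$$
The weights sum to $1$. We call $(\alpha,\beta)$ *admissible* if $\alpha+\beta\le1$ and $w_3\ge0$. In this case all the weights are non-negative.

For bits $\sigma$ and $o$, let $x(\sigma,o)=(0,\ \sigma\wedge o,\ o,\ \sigma\vee o,\ 1)$. For reals $a\ge c\ge b$, let
$$G(a,c,b)=\{g\in\mathbb R^5:\ a=g_1\ge g_2\ge g_3\ge g_4\ge g_5=b,\ \ g_2\ge c\ge g_4\}.$$

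**Structural Double Greedy** $(f,S,\alpha,\beta)$**:**

1. Initialize $X=\varnothing$ and $Y=\mathcal E$.
2. For every $e\in\mathcal E$, in an arbitrary order:
   - (i) Let $a=\partial_ef(X)$, $c=\partial_ef((S\cup X)\cap Y)$ and $b=\partial_ef(Y)$. Let $\sigma$ be the indicator of $e\in S$.
   - (ii) Find $\rho\in[0,1]$ such that
   $$\sum_{i=1}^5w_i\,(\rho-x_i(\sigma,o))\,g_i\ge0\quad\text{for all }o\in\{0,1\}\text{ and }g\in G(a,c,b).\tag{1}$$
   - (iii) With probability $\rho$ add $e$ to $X$. Otherwise, remove $e$ from $Y$.
3. Return $X$.

Submodularity gives $a\ge c\ge b$. Every coordinate of a vertex of $G(a,c,b)$ belongs to $\{a,c,b\}$. Thus (1) amounts to a constant number of linear inequalities in the single variable $\rho$, and the algorithm uses $O(n)$ queries and arithmetic operations.

**Theorem 1.** *Let $f$ be submodular and let $(\alpha,\beta)$ be admissible. Then step (ii) is always feasible, and for every $O\subseteq\mathcal E$ the output has expected value at least*
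$$w_1f(\varnothing)+w_2f(S\cap O)+w_3f(O)+w_4f(S\cup O)+w_5f(\mathcal E).$$

The main step is the following correlation inequality.

**Lemma 1.** *Let $g^0,g^1\in G(a,c,b)$ and $\pi\in[0,1]$. Draw a bit $o$ with $\Pr[o=1]=\pi$, and independently draw an index $i$ with probability $w_i$. Then $\xi=x_i(1,o)$ satisfies $\operatorname{Cov}(\xi,g^o_i)\le0$.*

*Proof.* We have $g_i^o=b+\int_b^a\mathbf 1[g_i^o>t]\,dt$. Hence it suffices to fix $t\in[b,a)$ and prove that $\operatorname{Cov}(\xi,\mathbf 1_D)\le0$ for the event $D=\{g_i^o>t\}$.

Both vectors are nonincreasing, so $D=\{i\le k_o\}$ for some $k_0,k_1\in\{1,2,3,4\}$. If $t\ge c$, then $k_0,k_1\le3$. If $t<c$, then $k_0,k_1\ge2$.

When $o=1$, we have $\xi=1$ exactly for $i\ge2$. When $o=0$, we have $\xi=1$ exactly for $i\ge4$. Therefore
$$\operatorname{Cov}(\xi,\mathbf 1_D)=\mathbb E[(\xi-\mathbb E\xi)\mathbf 1_D]$$
is nondecreasing in $k_1$, and is nonincreasing in $k_0$ over $\{1,2,3\}$. It remains to check the three pairs $(k_0,k_1)=(4,4),(1,3),(2,4)$. For the last two we use the identity
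$$\operatorname{Cov}(\xi,\mathbf 1_D)=\Pr[\xi=1,D]\Pr[\xi=0,\neg D]-\Pr[\xi=0,D]\Pr[\xi=1,\neg D].$$

*Case $(4,4)$.* Here $\neg D=\{i=5\}$, and the covariance is $-w_5(1-\mathbb E\xi)\le0$.

*Case $(1,3)$.* Since $w_2+w_3=2\alpha(1-\alpha)$ and $w_4+w_5=(1-\alpha)^2$, the covariance is
$$\pi(1-\pi)(w_2+w_3)^2-w_1(w_4+w_5)=\big(4\pi(1-\pi)-1\big)\,\alpha^2(1-\alpha)^2\le0 .$$

*Case $(2,4)$.* The covariance is
$$\pi(1-\pi)\,w_3(w_2+w_3+w_4)-\big[w_1+(1-\pi)w_2\big]\big[w_5+(1-\pi)w_4\big].$$
Let $m=\alpha(1-\alpha)+\beta(1-\beta)$. The numbers $w_3$ and $w_2+w_3+w_4=1-\alpha^2-\beta^2$ sum to $2m$. Hence the first term is at most $\pi(1-\pi)m^2$. By the Cauchy–Schwarz inequality, the subtracted product is
$$\big[\pi\alpha^2+(1-\pi)(1-\beta)^2\big]\big[(1-\pi)(1-\alpha)^2+\pi\beta^2\big]\ge\pi(1-\pi)m^2 .\qquad∎$$

The next lemma turns this inequality into a safe move for the algorithm.

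**Lemma 2.** *For every $\sigma$ and every $a\ge c\ge b$, some $\rho\in[0,1]$ satisfies (1).*

*Proof.* Suppose first that $\sigma=1$. Consider the game in which we choose $\rho$, an adversary chooses a bit $o$ and a vertex $g$ of $G(a,c,b)$, and our payoff is the left side of (1). The payoff is affine in $\rho$. By the minimax theorem, it is enough to answer every mixed strategy of the adversary with a non-negative expected payoff.

Given such a strategy, let $\pi=\Pr[o=1]$, and let $g^0,g^1\in G(a,c,b)$ be the conditional means of $g$ given $o$. In the notation of Lemma 1, choose $\rho=\mathbb E\xi$. The expected payoff is then $-\operatorname{Cov}(\xi,g_i^o)\ge0$.

For $\sigma=0$, substitute $w_i'=w_{6-i}$, $g_i'=-g_{6-i}$, $o'=1-o$ and $\rho'=1-\rho$. Then $w'$ is the weight vector of the admissible pair $(\beta,\alpha)$, and $g'\in G(-b,-c,-a)$. Also, $x_i(1,o')=1-x_{6-i}(0,o)$. The left side of (1) is unchanged by the substitution, so the first case applies. ∎

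*Proof (of Theorem 1).* Feasibility is Lemma 2. Let $(R_1,\dots,R_5)=(\varnothing,S\cap O,O,S\cup O,\mathcal E)$ and $P_i=(R_i\cup X)\cap Y$. Consider the potential $\sum_iw_if(P_i)$. Initially it equals the bound in the theorem. At the end $X=Y$, and it equals $f(X)$.

Condition on the history before the iteration of $e$. Let $o$ indicate whether $e\in O$, and let $g_i=\partial_ef(P_i)$. We have $X=P_1\subseteq\dots\subseteq P_5=Y$ and $P_2\subseteq(S\cup X)\cap Y\subseteq P_4$. Hence $g\in G(a,c,b)$.

Before the iteration, the indicator of $e\in P_i$ is $x_i(\sigma,o)$. After it, $e$ belongs to $P_i$ with probability $\rho$, and no other element has moved. The expected change in the potential is therefore the left side of (1), which is non-negative. ∎

The pair $(\alpha,1-\alpha)$ is admissible and has $w_2=w_4=0$. We denote the algorithm with these parameters and $S=\varnothing$ by $DG_\alpha$.

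**Corollary 1 (cf. [12, 3]).** *For every submodular $f$, every $\alpha\in[0,1]$ and every $O\subseteq\mathcal E$, the output of $DG_\alpha$ has expected value at least*
$$\alpha^2f(\varnothing)+2\alpha(1-\alpha)f(O)+(1-\alpha)^2f(\mathcal E).$$

## 4 The Two-Phase Algorithm

The second algorithm has a single parameter $\alpha\in[0,1]$.

**Two-Phase Algorithm** $(f,S,\alpha)$**:**

1. For $T\subseteq S$, define $h(T)=(1-\alpha^2)f(T)+\alpha^2f(T\cup\bar S)$.
2. Run $DG_\alpha$ on $h$ with ground set $S$, and let $T$ be its output.
3. Run $DG_{1-\alpha}$ on $W\mapsto f(T\cup W)$ with ground set $\bar S$, and let $W$ be its output.
4. Return $T\cup W$.

**Theorem 2.** *For every submodular $f$, the output has expected value at least*
$$(1-\alpha^2)^2f(S)+2\alpha(1-\alpha)\big[V(S)-2f(S)\big]+\alpha^2(1-\alpha^2)\big[f(\varnothing)+f(\mathcal E)\big]+\alpha^4f(\bar S).$$

*Proof.* Both functions given to $DG$ are submodular. Since $T\subseteq S$, submodularity gives
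$$f(T\cup(OPT\setminus S))\ge f(T)+f(S\cup OPT)-f(S).$$
Hence, by Corollary 1 with the target $OPT\setminus S$,
$$\begin{aligned}\mathbb E[f(T\cup W)\mid T]&\ge(1-\alpha)^2f(T)+2\alpha(1-\alpha)f(T\cup(OPT\setminus S))+\alpha^2f(T\cup\bar S)\\&\ge h(T)+2\alpha(1-\alpha)\big[f(S\cup OPT)-f(S)\big].\end{aligned}$$

Submodularity also gives $f((S\cap OPT)\cup\bar S)-f(\mathcal E)\ge f(S\cap OPT)-f(S)$. It follows that $h(S\cap OPT)\ge h(S)+f(S\cap OPT)-f(S)$. By Corollary 1 with the target $S\cap OPT$,
$$\mathbb E[h(T)]\ge\alpha^2h(\varnothing)+(1-\alpha^2)h(S)+2\alpha(1-\alpha)\big[f(S\cap OPT)-f(S)\big].$$
Combining the two bounds and expanding $h(\varnothing)$ and $h(S)$ proves the theorem. ∎

Our two algorithms establish the same inequality on complementary ranges of $\alpha$.

**Lemma 3.** *Let $f$ be weakly non-negative and let $\alpha\in[0,\frac12]$. Run the structural double greedy with $\beta=\alpha$ if $\alpha\ge1-1/\sqrt2$, and run the two-phase algorithm otherwise. The output has expected value at least*
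$$2\alpha(1-\alpha)f(OPT)+(1-2\alpha)\big[V(S)-f(OPT)\big].$$

*Proof.* Let $\kappa=1-2(1-\alpha)^2$. The claimed bound equals $\kappa f(OPT)+(1-2\alpha)V(S)$.

If $\alpha\ge1-1/\sqrt2$, then $\kappa\ge0$. The pair $(\alpha,\alpha)$ is admissible, with $w_3=\kappa$ and $w_2=w_4=1-2\alpha$, and Theorem 1 applies.

Otherwise $\kappa<0$. Substituting $f(\bar S)\ge-f(S)$ into Theorem 2 gives the bound $2\alpha(1-\alpha)V(S)-\kappa f(S)$. The lemma follows from $f(S)\ge V(S)-f(OPT)$. ∎

We can now state the main guarantees.

**Theorem 3.** *For every $\eta\in(0,1]$ there is an algorithm that receives only $f$ and $S$, makes $O(n/\sqrt\eta)$ queries, and outputs a set whose expected value is at least $1-\eta$ times each of the following:*

- *(a) $\frac{1+v^2}{2}f(OPT)$, if $f$ is weakly non-negative;*
- *(b) $\Gamma(V(S),f(S))$, if $f$ is non-negative and $V(S)\ge2f(S)$;*
- *(c) $r(v)f(OPT)$, if $f$ is non-negative and $v\ge0.44$.*

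*Each bound is attained with no loss by a single $O(n)$-query run with the right parameter and with guide $S$ or $\bar S$.*

*Proof.* Scale $f$ so that $f(OPT)=1$. By Observation 1, some $S'\in\{S,\bar S\}$ has $V(S')\ge1+v$, and hence $f(S')\ge v$. We first prove the lossless bounds.

(a) With the guide $S'$, Lemma 3 gives
$$2\alpha(1-\alpha)+(1-2\alpha)v=\frac{1+v^2}2-2\Big(\alpha-\frac{1-v}2\Big)^2 .$$
Take $\alpha^*=(1-v)/2$.

(b) Let $V=V(S)$ and $s=f(S)$. Theorem 2 gives
$$\gamma(\alpha)=(1-\alpha^2)^2s+2\alpha(1-\alpha)(V-2s).$$
Take $\alpha^*$ to be a maximizer of $\gamma$ on $[0,1]$.

(c) With the guide $S'$, Theorem 2 gives
$$2\alpha(1-\alpha)V(S')+(1-\alpha)(1-3\alpha-\alpha^2-\alpha^3)f(S').$$
For $\alpha\le0.295$ both coefficients are non-negative. The bound is then at least $\gamma(\alpha)$ evaluated with $(V,s)=(1+v,v)$.

For these parameters, $\gamma'(\alpha)=2(1-v)-4\alpha+4v\alpha^3$, which is convex on $[0,1]$. When $0.44\le v\le 1$, it is negative at $0.295$ and non-positive at $1$. Thus $\gamma$ has a maximizer $\alpha^*\le0.295$, and $\gamma(\alpha^*)=r(v)$.

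To dispense with knowledge of $\alpha^*$, let $k=\lceil3/\sqrt\eta\rceil$. Perform all of the above runs, with both guides and every applicable $\alpha\in\{0,1/k,\dots,1\}$, and return the best output. We consider the grid point obtained by rounding $\alpha^*$ down.

In each of the three cases the bound has derivative zero at $\alpha^*$. For $\gamma$ this follows from $\gamma'(0)\ge0\ge\gamma'(1)$. In (a) and (c), the second derivative is at least $-4$ and the maximum is at least $1/2$. In (b), the second derivative is at least $-4V$ and the maximum is at least $\gamma(1/2)\ge V/4$. The relative loss is therefore at most $8/k^2\le\eta$. ∎

The next theorem shows that none of the three guarantees can be improved. In it, $\approx$ means equality up to an additive $\eta$, for every choice of $OPT$.

**Theorem 4.** *Fix $\eta>0$ and one of the settings below. There is a constant $c>0$ with the following property. For all large $n$ divisible by $4$, every randomized algorithm making at most $2^{cn}$ queries has an instance $(f,S)$ on which its expected value is at most $B+\eta$.*

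- *(a) For $V\ge2s\ge0$: $f$ is non-negative, $V(S)\approx V$, $f(S)\approx s$ and $B=\Gamma(V,s)$.*

*In the remaining settings $V\in[0,2]$, $v=|V-1|$, $f(OPT)\approx1$ and $V(S)\approx V$.*

- *(b) $f$ is weakly non-negative and $B=\frac{1+v^2}2$.*
- *(c) $f$ is non-negative and $B=r(v)$. Moreover, $r(v)<\frac{1+v^2}2+0.006$.*
- *(d) For $v<\frac12$: $f$ is non-negative and $B=\frac12+\frac{v^2}{2(1-2v)}$.*

The proof appears in Appendix A.

## 5 Predictions with Correlated Errors

A *prediction of error $q$* is a random set $S$ such that $\Pr[e\in S\triangle OPT]\le q$ for every $e\in\mathcal E$. Nothing else is assumed about its distribution, and the algorithm receives a single sample.

**Theorem 5.** *Let $q\le\frac12$.*

- *(a) Given a prediction of error $q$, the algorithm of Lemma 3 with $\alpha=q$ is a $(q^2+(1-q)^2)$-approximation for* NSM.
- *(b) There is an absolute constant $C$ such that, for every fixed $0<q\le\frac1{16}$, no algorithm making $2^{o(n)}$ queries guarantees the ratio $1-2q+Cq^{3/2}$ from every prediction of error $q$.*

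*Proof (of part (a)).* Add the elements of $OPT$ to $\varnothing$ one at a time, and let $m_e$ be the marginal of $e$ when it is added. Then $m_e\ge0$. By submodularity, $f(T)\ge f(\varnothing)+\sum_{e\in T}m_e$ for every $T\subseteq OPT$. Hence
$$\mathbb E[f(S\cap OPT)]\ge f(\varnothing)+(1-q)\big[f(OPT)-f(\varnothing)\big]\ge(1-q)f(OPT).$$
The same argument for the function $T\mapsto f(\bar T)$ gives $\mathbb E[f(S\cup OPT)]\ge(1-q)f(OPT)$. Averaging Lemma 3 over $S$ yields the ratio
$$2q(1-q)+(1-2q)^2=q^2+(1-q)^2.\qquad∎$$

Part (b) is proved in Appendix B.

## A Proof of Theorem 4

Let $\varphi$ be a submodular function on $\{1,2,3,4\}$ that is invariant under the permutation $(1\,2)(3\,4)$. Its multilinear extension is $\Phi(y)=\mathbb E[\varphi(R(y))]$, where $R(y)$ contains each $i$ independently with probability $y_i$. Let
$$\bar y=\Big(\tfrac{y_1+y_2}2,\tfrac{y_1+y_2}2,\tfrac{y_3+y_4}2,\tfrac{y_3+y_4}2\Big).$$

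We use the following special case of the smoothing and refinement lemmata of Vondrák. He states them for non-negative $\varphi$ and with a two-sided error. Adding constants gives the form below.

**Lemma 4 ([13], Section 3).** *For every $\eta'>0$ there are $\delta>0$ and $F:[0,1]^4\to\mathbb R$ such that:*

- *$\Phi\le F\le\Phi+\eta'$.*
- *$F(y)=F(\bar y)$ whenever $\|y-\bar y\|_\infty\le\delta$.*
- *For every partition of a ground set into equal parts $E_1,\dots,E_4$, the function $f(T)=F(y(T))$ is submodular, where $y_i(T)=|T\cap E_i|/|E_i|$.*

The next lemma adds a guide to this construction.

**Lemma 5.** *Let $S_0$ be $\{1,2\}$ or $\{3,4\}$. Suppose that $\varphi(S_0\cap O)+\varphi(S_0\cup O)=V$ for every maximizer $O$ of $\varphi$. Then the conclusion of Theorem 4 holds with $B=\max_y\Phi(\bar y)$, for instances satisfying*
$$f(S)\approx\varphi(S_0),\qquad V(S)\approx V,\qquad f(OPT)\approx\max\varphi .$$
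*If $\varphi$ is non-negative, or weakly non-negative, then so is $f$.*

*Proof.* Apply Lemma 4 with a sufficiently small $\eta'$. Fix a set $S$ of size $n/2$. Split $S$ uniformly at random into two equal parts indexed by $S_0$, and split $\bar S$ in the same way into the other two parts. The claims about signs, $f(S)$ and $f(OPT)$ follow from $\Phi\le F\le\Phi+\eta'$.

Let $y^*=y(OPT)$. Then $\Phi(y^*)\ge\max\varphi-\eta'$, so $R(y^*)$ maximizes $\varphi$ with probability $1-O(\eta')$, where the hidden constant depends only on $\varphi$. Therefore
$$V(S)=\mathbb E\big[\varphi(S_0\cap R(y^*))+\varphi(S_0\cup R(y^*))\big]\pm2\eta'=V\pm O(\eta').$$

The function $f_0(T)=F(\overline{y(T)})$ does not depend on the random splits, and it is at most $B+\eta'$. Fix the coins of the algorithm and run it on $(f_0,S)$. By Hoeffding's inequality for sampling without replacement, each query $T$, and also the output, satisfies $\|y(T)-\overline{y(T)}\|_\infty\le\delta$ with probability $1-e^{-\Omega(\delta^2n)}$.

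For small $c$, all these events hold together with probability $1-o(1)$. When they do, the run on $(f,S)$ is identical, and its output has value at most $B+\eta'$. Since $F$ is bounded, averaging over the coins and the splits completes the proof. ∎

All the bounds in Theorem 4 are continuous in their parameters. We may therefore assume that $V>2s$ in (a), and that $0<v<1$ in the other settings.

**The first function.** Let $s\ge0$, $u>0$ and $z\in\{0,-s\}$. Define $\varphi(T)$ by the following table, where $i=|\{1,2\}\setminus T|$ and $j=|\{3,4\}\cap T|$.

| | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $i=0$ | $s$ | $s+u$ | $0$ |
| $i=1$ | $s+u$ | $s+2u$ | $u$ |
| $i=2$ | $0$ | $u$ | $z$ |

Every row and every column is concave. In every adjacent $2\times2$ block, the sum on the main diagonal is at least the sum on the other diagonal. These are exactly the submodular inequalities for pairs of elements, so $\varphi$ is submodular.

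The maximizers are the sets with $i=j=1$. The similarity of $\{1,2\}$ to each of them is $2s+2u$, and the similarity of $\{3,4\}$ is $2u$. At the point $\bar y=(1-\alpha,1-\alpha,\beta,\beta)$ we have
$$\Phi(\bar y)=(1-\alpha^2)(1-\beta^2)s+2u\big[\alpha(1-\alpha)+\beta(1-\beta)\big]+z\alpha^2\beta^2.\tag{2}$$

For (a), take $z=0$, $u=(V-2s)/2$ and $S_0=\{1,2\}$. Since $(1-\alpha^2)(1-\beta^2)\le\frac12\left[(1-\alpha^2)^2+(1-\beta^2)^2\right]$, the value (2) is at most $\Gamma(V,s)$.

For (b) and (c), take $s=v$ and $u=(1-v)/2$. Then $\max\varphi=1$, and the two choices of $S_0$ have similarities $1+v$ and $1-v$. With $z=0$, the value (2) is at most $r(v)$, as just shown. With $z=-s$, it equals
$$v+\big[(1-v)\alpha-\alpha^2\big]+\big[(1-v)\beta-\beta^2\big]\le v+\frac{(1-v)^2}2=\frac{1+v^2}2 .$$

It remains to estimate $r(v)$. Writing $d=\alpha-u$, the expression maximized in $r(v)$ is
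$$\frac{1+v^2}2-2d^2+v\alpha^4 .$$
We have $\alpha^4=u^4+4u^3d+d^2(\alpha^2+2\alpha u+3u^2)$ and
$$v(\alpha^2+2\alpha u+3u^2)\le(1-2u)(1+2u+3u^2)\le1 .$$
Hence
$$r(v)-\frac{1+v^2}2\le\max_d\big[vu^4+4vu^3d-d^2\big]=vu^4+4(vu^3)^2 .$$
The term $vu^4$ is largest at $v=1/5$, where it equals $0.00512$. The term $vu^3$ is largest at $v=1/4$, where it equals $27/2048$. The total is less than $0.006$.

**The second function.** For (d), let $\varphi$ be the cut function of the following graph. It has undirected edges $\{1,2\}$ and $\{3,4\}$ of weight $(1-v)/2$, and arcs $1\to3$ and $2\to4$ of weight $v$.

A set that cuts both arcs is $\{1,2\}$, and has value $2v<1$. It follows that the maximizers are $\{1,4\}$ and $\{2,3\}$, each of value $1$. The similarities of $\{1,2\}$ and $\{3,4\}$ to either maximizer are $1+v$ and $1-v$. At the point $\bar y=(\frac12+t,\frac12+t,\frac12-t',\frac12-t')$ we have
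$$\begin{aligned}\Phi(\bar y)&=\tfrac12+v(t+t')+2vtt'-(1-v)(t^2+t'^2)\\&\le\tfrac12+v(t+t')-(1-2v)(t^2+t'^2)\ \le\ \tfrac12+\frac{v^2}{2(1-2v)} .\end{aligned}$$

Applying Lemma 5 to these functions proves Theorem 4. ∎

## B Proof of Theorem 5(b)

Replacing $q$ by $1/\lceil1/q\rceil$ decreases it by at most $q^2$. Hence we may assume that $q=1/K$ for an integer $K\ge16$. We write $t_+=\max\{t,0\}$.

**The instance.** The ground set consists of two fixed halves $\mathcal E^+$ and $\mathcal E^-$. Each half is partitioned uniformly at random into groups $G_0^\pm,\dots,G_K^\pm$ of size $k$. Let $O=(\mathcal E^+\setminus G_0^+)\cup G_0^-$.

For a set $T$, let $T^+=\mathcal E^+\setminus T$ and $T^-=\mathcal E^-\cap T$. On each side define
$$d=\frac{|T^\pm\cap G_0^\pm|}k,\qquad\mu=\frac{|T^\pm\setminus G_0^\pm|}k,\qquad t=1-\frac{\mu+d}2,$$
$$Z=1-q+2qt,\qquad\psi=t_+^2-\Big(\frac{d-\mu-q}2\Big)_+^2 .$$
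Using superscripts for the two sides, let
$$f(T)=Z^+Z^-+\sqrt q\,(2-\psi^+-\psi^-).$$

We have $Z^+=q|T\cap\mathcal E^+|/k$ and $Z^-=q|\mathcal E^-\setminus T|/k$. So $Z^+Z^-$ is a directed cut function. Since $\psi\le1$, the function $f$ is non-negative.

As a function of $(\mu,d)$, $\psi$ is continuously differentiable and piecewise quadratic. Its second term is active only when $\mu<d\le1$, and then $t>0$. Thus its Hessian on each piece is one of
$$\begin{pmatrix}0&0\\0&0\end{pmatrix},\qquad\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
All the entries are non-negative, so $-\psi^\pm$ is submodular in $T^\pm$, and hence in $T$. Therefore $f$ is submodular.

**The set $O$ is optimal.** At $O$, both sides have $(\mu,d)=(0,1)$, $t=1/2$ and $Z=1$. Since $Z^+Z^-\le\frac12\left[(Z^+)^2+(Z^-)^2\right]$, it suffices to show that this point maximizes $Z^2/2-\sqrt q\,\psi$.

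From $\mu\ge0$ and $d\le1$ we get $d-\mu\le2\min\{t,1-t\}$. Hence
$$\psi\ge\psi^*(t):=t_+^2-\big(\min\{t,1-t\}-q/2\big)_+^2,$$
with equality at $(0,1)$. The slope of $\psi^*$ is $0$ for $t<0$, at most $q$ on $[0,\frac12]$, and at least $1$ on $[\frac12,1]$. The slope of $Z^2/2$ is $2qZ$, which is always non-negative and lies in $[q,4q]$ for $t\in[0,1]$. Since $4q\le\sqrt q\le1$, the function $Z^2/2-\sqrt q\,\psi^*$ is largest at $t=1/2$.

So $O$ is optimal. As $\psi(0,1)\le q/2$, we have $f(O)\ge1+2\sqrt q-q^{3/2}$.

**The prediction.** Choose $j\in\{1,\dots,K\}$ uniformly, and let $S=O\triangle(G_j^+\cup G_j^-)$. This is a prediction of error $q$ for every fixed partition.

Conditioned on $S$, each set $G_0^\pm\cup G_j^\pm$ is known, but its split into two groups is uniformly random. By Hoeffding's inequality, any fixed $T$ therefore satisfies $d\le\mu+q$ on both sides with probability $1-e^{-\Omega(q^2k)}$. In this case $f(T)$ equals
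$$f_0(T)=Z^+Z^-+\sqrt q\,\big(2-(t^+)_+^2-(t^-)_+^2\big),$$
which does not depend on the partition.

As in the proof of Lemma 5, an algorithm making $2^{o(n)}$ queries has expected value at most $\max f_0+o(1)$ for some partition. Finally,
$$\begin{aligned}\max f_0&\le2\sqrt q+\max_{0\le t\le1}\big[(1-q+2qt)^2-2\sqrt q\,t^2\big]\\&\le2\sqrt q+(1-q)^2+4q^2+2q^{3/2}.\end{aligned}$$
Dividing by $f(O)$ gives the ratio $1-2q+O(q^{3/2})$. ∎
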